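\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VT}{\mathcal{V}_T}
\newcommand{\VU}{\mathcal{V}_U}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Hub}{\mathcal{H}}

\title{\LARGE\bf Limits of First-Order Resilient Dynamic Average Consensus: Optimal Error on Hub Backbones and the Cost of One Byzantine Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the ResDAC algorithm of Bhattacharyya and Kalaimani, each agent adds the increment of its reference signal to a function of the current scalar states. We study how far their results can be improved by updates of this first-order form, allowing the function to be nonlinear, time-varying and designed for the graph. Let the increments differ by at most $\theta$, let the trusted agents dominate the network, and let any number of other agents be Byzantine. If the trusted agents induce a complete bipartite graph whose sides have ratio $\beta\ge1$, the optimal tracking error of continuous rules with Lipschitz constant $\Lambda\in[1,\infty]$ is $\Theta(\theta(\sqrt\beta+\beta/\Lambda))$. On a star of $m$ trusted agents, ResDAC has error at least $\theta m/2$, the best continuous rule has error $\Theta(\theta\sqrt m)$, and the best rule of any regularity has error $\Theta(\theta\log m/\log\log m)$. We also prove that a continuous first-order rule cannot tolerate even one Byzantine agent unless the trusted agents induce a connected graph. This last obstruction disappears on suitable graphs if the adversaries must broadcast, or if the rule may be discontinuous.
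\end{abstract}

\section{INTRODUCTION}

In \emph{dynamic average consensus} (DAC), networked agents track the average of time-varying signals, each of which is measured by one agent \cite{Spanos,Kia}. The first-order method of Zhu and Mart\'inez \cite{Zhu} takes a consensus step and then adds the latest increment of the local signal. One number per agent serves as memory, message and estimate.

Compromised agents can steer such an iteration. For static consensus, the usual defences are to discard extreme values \cite{LeBlanc} and to secure a set of \emph{trusted} agents \cite{Abbas14,Abbas18}. Bhattacharyya and Kalaimani \cite{BK} brought the second defence to DAC. Their ResDAC algorithm tracks the average of the trusted signals against any number of Byzantine agents, provided that the trusted agents form a connected dominating set. For $N$ good agents and correct initialization, their error bound is
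\[
\theta(N-1)\bigl(1+\alpha^{1-N(N+1)/2}\bigr),
\]
where $\theta$ bounds the spread of the increments and $\alpha$ is the reciprocal of one plus the maximum degree. This raises two questions. How small can the error be made by changing the consensus step? Can the trusted agents be disconnected when adversaries are few, as they can in static consensus \cite{Abbas18}?

The closest lower bound we know is due to Olshevsky and Tsitsiklis \cite{OT}. They show that single-state averaging on a line takes quadratic time if the update is differentiable and time-invariant, and they ask about nonsmooth and switched updates. Bounds under persistent disturbances, such as those in \cite{Bamieh,JO}, concern linear time-invariant systems. With time-varying weights, static averaging can finish in finitely many steps \cite{Kibangou,Hendrickx}, and on a star two steps suffice. Convergence time therefore cannot explain the limits of tracking. Resilient averaging without trusted agents is possible with additional memory or messages \cite{SH,Yuan}, which takes it outside the first-order form.

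We call the subgraph induced by the trusted agents the \emph{backbone}. Our contributions, all for first-order rules, are the following.
\begin{itemize}
\item We bound the error of every continuous rule from below, against any number of adversaries, in terms of its gain and of the independent sets of the backbone. A periodic linear rule matches the bound up to a constant on every dominating complete bipartite backbone (Theorem~\ref{thm:cont}).
\item We show that one Byzantine agent forces the backbone to be connected when the rule is continuous. Two constructions show that both continuity and the adversary's ability to send different values to different neighbours are needed (Theorem~\ref{thm:one}).
\item We determine the optimal order of the error, with no regularity assumption, on a dominating star backbone against any number of adversaries. It grows with the size of the star, although the diameter is two (Theorem~\ref{thm:any}).
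\end{itemize}

Several tools are borrowed. Using reciprocals of Laplacian eigenvalues as weights comes from finite-time consensus \cite{Kibangou,Hendrickx}. Counting the transcripts of a bottleneck is familiar from data-rate theorems \cite{Nair}. We also use Erd\H{o}s's antichain argument \cite{Erdos} and the staggered grids of classical dimension theory.

\textit{Notations}. $\|\cdot\|$ is the maximum norm and $\mathcal N_i$ is the set of neighbours of agent $i$. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. We have not optimized them.

\section{Problem Formulation}

\subsection{System Model}
We use the network model of \cite{BK}. There are $M$ agents on a fixed undirected graph. The set $\VT$ contains $m\ge2$ trusted agents, and $\VU$ contains the rest. The trusted agents \emph{dominate} if each agent of $\VU$ has a trusted neighbour.

An unknown set $A\subseteq\VU$ is adversarial, and the agents outside $A$ are \emph{good}. A \emph{Byzantine} agent sends arbitrary values, possibly different ones to different neighbours. A \emph{malicious} agent sends one arbitrary value to all its neighbours in each round.

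Good agent $i$ measures $r_i(t)\in\R$. We call $u_i(t)=r_i(t)-r_i(t-1)$ its \emph{input}.

\begin{assumption}[\cite{BK}]\label{as}
There is $\theta>0$ such that $|u_i(t)-u_j(t)|\le\theta$ for all good $i,j$ and all $t$.
\end{assumption}

\subsection{First-Order Rules and Their Accuracy}

\begin{definition}
A \emph{first-order rule} is a family of functions $g_i$ with which the good agents update, for $t\ge1$, by
\begin{equation}\label{eq:rule}
x_i(t+1)=g_i\bigl(t,(x_j(t))_{j\in\mathcal N_i\cup\{i\}}\bigr)+u_i(t).
\end{equation}
For adversarial $j$, the argument $x_j(t)$ is the value that $j$ sends to $i$. The rule is \emph{continuous} if every $g_i(t,\cdot)$ is continuous. It has \emph{gain at most} $\Lambda\ge1$ if $g_i(t,\cdot)$ is $\Lambda$-Lipschitz in the maximum norm for all trusted $i$ and all $t$. The value $\Lambda=\infty$ imposes no restriction.
\end{definition}

The functions may depend on the graph, on $\VT$ and on $\theta$, but not on $A$. They need not preserve sums or form convex combinations. ResDAC is a first-order rule. Its trusted agents put weight $1/m$ on each backbone edge, so their functions are continuous and the gain is one. The model of \cite{BK} also permits other uses of $r_i(t)$ and $r_i(t-1)$, which we do not cover.

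Write $R(t)=\sum_{i\in\VT}r_i(t-1)$.

\begin{definition}
A rule has \emph{accuracy} $\epsilon<\infty$ against a class of adversaries if
\[
\limsup_{t\to\infty}|x_i(t)-R(t)/m|\le\epsilon
\]
for every good $i$, every attack in the class, all inputs satisfying Assumption~\ref{as}, and all initial states with $\sum_{i\in\VT}x_i(1)=R(1)$. Against $F$ adversaries means that $|A|\le F$.
\end{definition}

For other initial states, the errors of our algorithms increase by at most the initial error of the trusted mean, as in \cite{BK}. Our lower bounds use only zero initial conditions and inputs with $|u_i(t)|\le\theta/2$.

\section{Results}

\subsection{Algorithms}
In both algorithms each untrusted agent \emph{follows} a fixed trusted neighbour $j$, that is, it uses $g_i=x_j$. By Assumption~\ref{as}, its error is at most $\theta$ plus the preceding error of $j$. The trusted agents ignore the untrusted ones. A \emph{step of weight} $w$ is
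\[
g_i=x_i+w\sum_{j\in\mathcal N_i\cap\VT}(x_j-x_i),\qquad i\in\VT .
\]
It preserves the sum of the trusted states.

\smallskip\noindent\textbf{Algorithm 1.}
Let the backbone be complete bipartite, with $h$ \emph{hubs} on one side and $n\ge h$ \emph{leaves} on the other. Put $\beta=n/h$ and choose $\gamma\in[1,\sqrt\beta]$. Repeat the cycle of three steps with weights
\[
1/m,\qquad 1/n,\qquad \gamma/n .
\]
The first two steps centre the hubs. The third moves the leaves $\gamma$ times as far as a convex step of uniform weight could.

\smallskip\noindent\textbf{Algorithm 2.}
Let the backbone be a star with hub $0$, and scale so that $\theta=1$. Let $b\ge2$ be the least integer with $b^{b^2}>4m$, and put
\[
d=b^2,\quad \delta=50b,\quad K=28d,\quad H=100d .
\]
If $m<2d+2$, use Algorithm~1 with $\gamma=\sqrt{m-1}$. Otherwise the hub, one leaf $z$ and two \emph{banks} of $d$ leaves each form the \emph{core}. The remaining leaves form the \emph{bulk}.

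Start with a step of weight $1$ and a step of weight $1/m$ on the whole star. From then on, regard each state as a sum $x_i=\xi_i+o_i$ of a \emph{value} $\xi_i$ and an \emph{offset} $o_i\in\delta\mathbb Z$. All offsets start at zero, $o_z$ stays zero, and inputs are added to the values. Only $x_i$ is stored; we prove below that the agents can recover the parts they need.

In every round the core values follow Algorithm~1 on the core star, with $\gamma=\sqrt{2d+1}$. One bank is \emph{active}. Its offsets are $\delta$ times the base-$b$ digits of $Z\bmod b^d$, for an integer $Z\in[-2m,2m]$ that is initially zero. The following period of $d+4$ rounds is repeated.
\begin{itemize}
\item \emph{Round $1$.} Each bulk leaf $l$ rounds $(x_l-x_0)/K$ to a nearest integer $s_l$. It subtracts $Ks_l$ from its value and sets $o_l=Hs_l$.
\item \emph{Rounds $2,\dots,d+2$.} In each round the hub reads $Z$ and all $s_l$ from the offsets, and computes
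\[
\sigma=-\operatorname{sgn}Z,\qquad Z'=Z-\textstyle\sum_l s_l+m\sigma .
\]
For $j=1,\dots,d$, in round $j+1$ it sets $o_0$ to $\delta$ times the $j$-th digit of $Z'\bmod b^d$. In round $j+2$ the $j$-th leaf of the inactive bank copies this offset. In round $d+2$ the hub sets $o_0=0$.
\item \emph{Round $d+3$.} The bulk leaves reset their offsets to zero. The hub sets $o_0=H\sigma$.
\item \emph{Round $d+4$.} Each leaf reads $\sigma$. All trusted agents add $K\sigma$ to their values, the hub sets $o_0=0$, and the banks exchange roles.
\end{itemize}

\subsection{Results}

\begin{lemma}\label{lem:lin}
Put $D=\beta/\gamma$, and let $\bar x$ be the mean trusted state. Algorithm~1 has gain at most $2\gamma-1$, and $\limsup_t|x_i(t)-\bar x(t)|\le8D\theta$ for all trusted $i$. If the trusted states are within $2\theta$ of each other at the start of a cycle, then $|x_i-\bar x|\le 8D\theta$ from that time on.
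\end{lemma}

\begin{theorem}\label{thm:cont}
Consider any number of Byzantine agents, and let $\Lambda\in[1,\infty]$.

(a) Let $\I$ be a set of $n$ pairwise nonadjacent trusted agents that have $h\ge1$ trusted neighbours in total, and put $\beta=n/h$. If a first-order rule is continuous at the trusted agents, has gain at most $\Lambda$ and has accuracy $\epsilon$, then
\[
\epsilon\ge\frac{\theta}{1400}\Bigl(\sqrt\beta+\frac\beta\Lambda\Bigr).
\]

(b) If the trusted agents dominate and the backbone is complete bipartite with sides $n\ge h$, then a linear first-order rule of gain at most $\Lambda$ has accuracy $16\,\theta(\sqrt\beta+\beta/\Lambda)$.
\end{theorem}

Call two trusted agents \emph{$F$-linked} if they are adjacent or have at least $4F+2$ common untrusted neighbours.

\begin{theorem}\label{thm:one}
(a) If a continuous first-order rule has finite accuracy against one Byzantine agent, then the backbone is connected.

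(b) Let $F\ge1$. Suppose that the trusted agents dominate and that the graph of $F$-links on $\VT$ is connected. Then some continuous first-order rule has finite accuracy against $F$ malicious agents, and some first-order rule has finite accuracy against $F$ Byzantine agents.
\end{theorem}

\begin{theorem}\label{thm:any}
Suppose that the trusted agents dominate and the backbone is a star. As $m\to\infty$, the optimal accuracy of first-order rules against any number of Byzantine agents is $\Theta(\theta\log m/\log\log m)$.
\end{theorem}

\begin{remark}
Suppose that the trusted agents dominate. If the backbone is connected, the trusted update of ResDAC together with following is a continuous rule that tolerates any number of adversaries. By Theorem~\ref{thm:one}(a), continuous first-order rules therefore tolerate one Byzantine agent on exactly the same graphs as they tolerate any number. For example, take a complete graph with two trusted agents and delete the edge between them. However large the graph is, no such rule tolerates one Byzantine agent, whereas one of them tolerates $\lfloor (M-4)/4\rfloor$ malicious agents.
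\end{remark}

\begin{remark}
Theorems~\ref{thm:cont} and~\ref{thm:any} do not come from communication delay. On a star, suppose that the leaves may also send $r_l(t-1)$. The hub can then set $x_0(t+1)=R(t)/m+u_0(t)$, and following gives accuracy $3\theta$ for every $m$.
\end{remark}

We now prepare the lower bounds. First, every rule has $\epsilon\ge\theta/2$: in each round, inputs $\pm\theta/2$ with suitable signs put two trusted states at least $\theta$ apart. Scaling preserves continuity and gain, so in all lower-bound proofs we take
\[
\theta=8,\qquad k=\lfloor\epsilon\rfloor+1 .
\]
We use two settings, each with a set $A_0$ and a family $\mathcal A$ of adversarial sets.
\begin{itemize}
\item[S1)] The rule has accuracy $\epsilon$ against any number of Byzantine agents. Put $A_0=\VU$ and $\mathcal A=\{\VU\}$.
\item[S2)] The rule has accuracy $\epsilon$ against one Byzantine agent. Put $A_0=\emptyset$ and $\mathcal A=\{A\subseteq\VU:|A|\le1\}$.
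\end{itemize}
An \emph{$A$-run} is a finite execution from $x(1)=r(0)=0$, with adversarial set $A$ and inputs in $[-4,4]$. A \emph{base run} is an $A_0$-run in which the adversaries always send $0$. A base run is also an $A$-run for each $A\in\mathcal A$, since adversaries may imitate good agents. Two $A$-runs \emph{merge} if they end at the same time with the same states outside $A$. We write $R(E)$ for the value of $R$ at the end of a run $E$.

\begin{lemma}\label{lem:settle}
In either setting, for every $\eta>0$ there is a base run $P$ with the following properties.
\begin{itemize}
\item[A1)] At the end of $P$ and of every base run extending $P$, we have $|x_i-R/m|\le k$ for all $i\notin A_0$.
\item[A2)] If $A\in\mathcal A$, and a base run $E$ and an $A$-run $E'$ both extend $P$ and merge, then $|R(E)-R(E')|\le\eta$.
\end{itemize}
\end{lemma}

Once $P$ is chosen, we shift time so that $P$ ends at time $0$, and put $\rho=R(P)/m$. A \emph{continuation} is a base run extending $P$. The next lemma says that a continuous rule must nearly conserve
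\[
Q(t)=\sum_{i\in\VT}x_i(t)-R(t).
\]

\begin{lemma}\label{lem:cons}
In setting S1, let the trusted functions be continuous and let $L\ge1$ be an integer. Then $P$ can be chosen so that, for each $0\le t\le L$, the values of $Q(t)$ in any two continuations with inputs in $[-3,3]$ after time $0$ differ by at most $1$.
\end{lemma}

The three lemmas are proved in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
For (b), use Algorithm~1 with $\gamma=\min\{\sqrt\beta,(\Lambda+1)/2\}$. It maintains $\bar x(t)=R(t)/m$. By Lemma~\ref{lem:lin} its gain is at most $\Lambda$ and its accuracy is
\[
\theta\bigl(8\max\{\sqrt\beta,\,2\beta/(\Lambda+1)\}+1\bigr)\le16\,\theta(\sqrt\beta+\beta/\Lambda).
\]

For (a), work in S1 with $L=4k+1$, and take $P$ from Lemma~\ref{lem:cons}. Number the agents of $\I$ as leaves $1,\dots,n$. Let $\Hub$ be the set of their trusted neighbours, the hubs, and fix $j_0\in\Hub$. We show that almost all leaves can be made sensitive to their inputs in a single run, and that the hubs cannot absorb the resulting changes.

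\emph{Step 1: sensitivities.}
Give leaf $l$ a constant input $w_l\in[-1,1]$ at times $0,\dots,L-1$, and give all other trusted agents input $0$. The \emph{transcript} $(x_j(t))_{j\in\Hub,\,1\le t\le L}$ depends continuously on $(w_l)$. By A1 it lies in the cube $\mathcal C=[\rho-k-L,\rho+k+L]^{hL}$.

Now take any $\tau\in\mathcal C$, whether or not it is a transcript. Let $\varphi_l(t,y)$ be the value of $g_l(t,\cdot)-y$ when leaf $l$ has state $y$, the hubs have states $\tau(t)$ and the untrusted agents send $0$. Here $\tau(0)$ is given by $P$. For $w\in[-1,1]$ define $y(0)=x_l(0)$ and
\[
y(t+1)=y(t)+\varphi_l(t,y(t))+w .
\]
Let $c_l(t)$ be the maximum minus the minimum of $\varphi_l(t,\cdot)$ on $[y(t)-2,y(t)+2]$, and put
\[
B_l(\tau,w)=\sum_{t=1}^{L-1}c_l(t)+\max\{|y(L)-\tau_{j_0}(L)|-2k,\,0\}.
\]
This function is continuous on $\mathcal C\times[-1,1]$.

\emph{Step 2: for all $l$ and $\tau$, some $w$ has $B_l(\tau,w)\ge1/2$.}
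Suppose not. Let $y$ and $y'$ be the trajectories for $w$ and $w+1/L$, and put $f=y'-y$. Then $f(1)=1/L$. Whenever $|f(t)|\le2$ we have
\[
|f(t+1)-f(t)-1/L|\le c_l(t).
\]
By induction $|f(t)-t/L|<1/2$ for $1\le t\le L$, so $f(L)>1/2$. Sum this over the $2L$ steps of size $1/L$ from $w=-1$ to $w=1$. The two extreme trajectories end more than $L=4k+1$ apart. But both end within $2k+1/2$ of $\tau_{j_0}(L)$, a contradiction.

\emph{Step 3: one run in which most leaves are sensitive.}
Fix $\zeta\in(0,1/2)$. By uniform continuity there is $\lambda>0$ such that changing $\tau$ by at most $\lambda$ changes each $B_l(\tau,w)$ by at most $\zeta$. Define the pairwise disjoint open sets
\[
W_l=\bigl((l-1)\lambda/n,\ l\lambda/n\bigr)+\lambda\mathbb Z,\qquad l=1,\dots,n.
\]
The points of $\mathcal C$ with no coordinate in $W_l$ form finitely many disjoint closed boxes of side at most $\lambda$. By Step~2, on each box there is a constant $w$ with $B_l(\tau,w)\ge1/2-\zeta$ throughout the box. By Tietze's theorem these constants extend to a continuous function $w_l:\mathcal C\to[-1,1]$.

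Map $\tau\in\mathcal C$ to the transcript produced by the inputs $(w_l(\tau))_l$. By Brouwer's theorem this map has a fixed point $\tau^*$. In the corresponding run, the trajectories of Step~1 are the actual trajectories of the leaves. The last term of each $B_l$ is then zero by A1. Each of the $hL$ coordinates of $\tau^*$ lies in at most one $W_l$. Hence, in this run,
\begin{equation}\label{eq:sens}
\sum_{t=1}^{L-1}\sum_{l=1}^n c_l(t)\ge(n-hL)(1/2-\zeta).
\end{equation}

\emph{Step 4: the hubs limit the total sensitivity.}
Fix $1\le t\le L-1$. Let $\varphi_l(t,x_l(t)+v)$ attain its maximum and minimum over $|v|\le2$ at $v_l^+$ and $v_l^-$. Form two continuations by adding $v_l^+$, respectively $v_l^-$, to the input of every leaf at time $t-1$, and using input $0$ at time $t$. Their inputs lie in $[-3,3]$, and at time $t$ they differ only at the leaves. In both,
\[
Q(t+1)-Q(t)=\sum_{i\in\VT}\bigl(g_i-x_i(t)\bigr).
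\]
By Lemma~\ref{lem:cons} the left sides differ by at most $2$. On the right, the leaves contribute a difference of exactly $\sum_l c_l(t)$, because they are pairwise nonadjacent. Agents that are neither leaves nor hubs contribute none.

A hub contributes the difference between its two states at time $t+1$. The two targets $R(t+1)/m$ differ by at most $4$, so by A1 this difference is at most $2k+4$. It is also at most $4\Lambda$. Therefore
\[
\sum_l c_l(t)\le h\bigl(2+\min\{2k+4,\,4\Lambda\}\bigr).
\]
Insert this in \eqref{eq:sens} and let $\zeta\to0$:
\[
\beta\le4k+1+8k\bigl(2+\min\{2k+4,\,4\Lambda\}\bigr).
\]
Thus $\beta\le16(k+2)^2$ and $\beta\le53\Lambda k$. Since $k+2\le\epsilon+\theta\le3\epsilon$ and $\theta=8$, we get $\sqrt\beta\le96\,\epsilon/\theta$ and $\beta/\Lambda\le1272\,\epsilon/\theta$. Adding these proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
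(a) Suppose that $\VT$ splits into nonempty sets $\mathcal V_1,\mathcal V_2$ with no edge between them. Work in S2. Put
\[
L=m(2k+2),\quad \nu=(2k+2L)^M,\quad \eta=\frac1{2\nu ML},
\]
and take $P$ from Lemma~\ref{lem:settle}.

We first claim that, at the end of any continuation, replacing the state of one untrusted agent $j$ by any other number changes the next value of $g_a$, for trusted $a$, by at most $\eta$. Otherwise, by continuity, some replacement changes it by an amount $v$ with $\eta<|v|\le1$. Extend the continuation by one round in two ways. In the first, all agents are good and all inputs are $0$. In the second, $j$ sends the replacement to $a$ and its true state to everyone else, $a$ has input $-v$, and the other inputs are $0$. These $\{j\}$-runs merge, and their values of $R$ differ by $|v|>\eta$. This contradicts A2 and proves the claim.

Next we construct continuations $E_s$ of length $L$, depending continuously on $s\in[0,1]$. In $E_s$ the agents of $\mathcal V_2$ have input $s$ and those of $\VU$ have input $0$. We choose inputs of size at most $1/L$ for $\mathcal V_1$ so that the states of $\mathcal V_1$ do not depend on $s$.

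Suppose this has been done up to a time $t<L$. For $a\in\mathcal V_1$, let $G(s)$ be the value of $g_a$ at time $t$ in $E_s$. It depends on $s$ only through the vector $X(s)$ of untrusted states. If $t=0$, it is constant.

Let $t\ge1$ and $\|X(s)-X(s')\|\le1$. Every vector within distance $1$ of $X(s)$ occurs in a continuation with the same trusted states as $E_s$: change the untrusted inputs at time $t-1$. So we may pass from $X(s)$ to $X(s')$ one coordinate at a time and apply the claim at each stage. This gives $|G(s)-G(s')|\le M\eta$.

By A1, all the vectors $X(s)$ lie in a cube of side $2(k+L)$, which is covered by at most $\nu$ unit cubes. Thus the interval $G([0,1])$ is covered by $\nu$ sets of diameter at most $M\eta$. Its length is at most $\nu M\eta<1/L$. Giving $a$ the input $G(0)-G(s)$ completes the induction.

The runs $E_0$ and $E_1$ end with the same states on $\mathcal V_1$, so A1 gives $|R(E_1)-R(E_0)|\le2km$. But $R(E_1)-R(E_0)\ge L-m=(2k+1)m$, a contradiction.

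(b) Cycle through the links $\{a,a'\}$ of a spanning tree of the $F$-link graph, spending two rounds $t,t+1$ on each. Unless stated otherwise, trusted agents use $g_i=x_i$ and untrusted agents follow. In round $t+1$, agents $a$ and $a'$ will know a common number $Y$ with
\begin{equation}\label{eq:Y}
|Y-(x_{a'}(t+1)-x_a(t+1))|\le3\theta,
\end{equation}
and they use $g_a=x_a+Y/2$ and $g_{a'}=x_{a'}-Y/2$.

If they are adjacent, they take $Y$ to be the difference itself. Otherwise fix two disjoint groups of $2F+1$ common untrusted neighbours. In round $t$ the first group uses $g_i=x_a$ and the second uses $g_i=x_a+Y_0$, where $Y_0$ is specified below. In round $t+1$, each of $a,a'$ subtracts the median received from the first group from the median received from the second. Each median lies between two good states of its group, so the result is within $\theta$ of $Y_0$.

Against malicious agents, take $Y_0=x_{a'}(t)-x_a(t)$. Both agents obtain the same result and use it as $Y$. This rule is continuous. Against Byzantine agents, let $Y_0$ be $x_{a'}(t)-x_a(t)$ rounded to a nearest multiple of $3\theta$, with a fixed tie-breaking rule. Both agents recover $Y=Y_0$ by rounding their results. In each case \eqref{eq:Y} holds.

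The trusted sum is therefore tracked exactly. Over one cycle, the vector of deviations from the trusted mean is multiplied by a fixed product of pairwise averaging matrices and receives a bounded perturbation. These matrices are orthogonal projections whose only common fixed vectors are the constants. Their product is thus a strict Euclidean contraction on the vectors of sum zero. So the trusted errors have an ultimate bound depending only on $m$ and $\theta$. Each untrusted $g_i$ is within $3\theta/2$ of a trusted state, so the same holds for the other good agents.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
\emph{Lower bound.}
Work in S1 with $\eta=1/2$, $L=16k+4$ and $n=m-1$. For each $\omega\in\{1,\dots,L\}^n$ define a continuation of length $L$ as follows. Leaf $l$ has input $2$ at the times $t<\omega_l$ and input $0$ afterwards. At time $L-1$ it also receives a correction in $(-1/2,1/2]$ that makes $x_l(L)$ an integer. In every round the hub receives the input in $(-1/2,1/2]$ that makes its next state an integer.

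By A1 the hub stays within $k+3L$ of $\rho$. So there are at most $(7L)^L$ transcripts $\tau=(x_0(1),\dots,x_0(L))$. We bound the probability of a fixed $\tau$ when $\omega$ is uniform.

Run leaf $l$ alone against the hub states $\tau$. Its final state $Y_l(\omega_l)$ and its total input $S_l(\omega_l)$ depend only on $\omega_l$. The totals for distinct values of $\omega_l$ differ by at least $1$. Call a value \emph{admissible} if $|Y_l(\omega_l)-\tau(L)|\le2k$. By A1, if $\omega$ has transcript $\tau$, then all its coordinates are admissible.

For each $l$, partition the admissible values into pairs with equal $Y_l$ and at most $4k+1=L/4$ singletons. The products of these blocks partition the admissible vectors into discrete cubes. The dimension of a cube is the number of its pairs. The number of coordinates of $\omega$ that fall in singletons has mean at most $n/4$ and variance at most $3n/16$. By Chebyshev's inequality, the cubes of dimension less than $n/2$ have total probability at most $3/n$.

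Consider a cube of dimension $q\ge n/2$. Its points with transcript $\tau$ give runs that merge. By A2 their total inputs differ by at most $1/2$, and the hub's total inputs differ by at most $L$. So on these points $\sum_lS_l(\omega_l)$ lies in a union of $L+1$ half-open unit intervals.

Order each pair by $S_l$. The points whose sum lies in one such interval form an antichain. By Sperner's theorem there are at most $\binom q{\lfloor q/2\rfloor}\le2^q/\sqrt q$ of them \cite{Erdos}. Hence $\tau$ has probability at most
\[
3/n+(L+1)\sqrt{2/n}\le2L/\sqrt n .
\]
Summing over $\tau$ gives $\sqrt n\le2L(7L)^L\le(14L)^L$. Since $L\le128\,\epsilon/\theta+20$, the lower bound follows.

\emph{Upper bound.}
We show that Algorithm~2 has accuracy $240d+1$ when $\theta=1$. The minimality of $b$ gives $d=O(\log m/\log\log m)$. If $m<2d+2$, Lemma~\ref{lem:lin} suffices, so assume otherwise.

After the first initial step the leaves are within $1$ of each other. The second puts the hub at the mean of the leaves before the inputs are added. So all trusted states are then within $2$ of each other, and their sum is $R$.

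Let $\mu$ be the mean core value. We prove by induction on time that the rounds can be executed and that
\begin{equation}\label{eq:inv}
|\xi_i-\mu|\le12b\ \text{(core)},\qquad |\xi_l-\xi_0|\le K\ \text{(bulk)}.
\end{equation}

Assume \eqref{eq:inv} at the current time. For a core leaf $l$ we have $|\xi_0-\xi_l|\le24b<\delta/2$. Rounding $x_0-x_l$ to a multiple of $\delta$ thus gives both $o_0-o_l$ and $\xi_0-\xi_l$, to the hub and to the leaf. This suffices for Algorithm~1 and for copying an offset. The hub learns $o_0$ from the leaf $z$, and so knows all core offsets.

In round $1$ the hub and bulk offsets are zero, so $s_l\in\{-1,0,1\}$. Because $K<H/2$, the hub can read every bulk offset, and in round $d+3$ each bulk leaf can read its own. In round $d+4$,
\[
|x_0-x_l-H\sigma|\le\max\{K,\ 24b+\delta(b-1)\}<H/2
\]
for every leaf, so every leaf reads $\sigma$. Each prescribed change of $x_i$ is therefore a function of the time and of the states that $i$ sees. The algorithm has the form \eqref{eq:rule}.

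The core bound in \eqref{eq:inv} follows from Lemma~\ref{lem:lin}, since $8\sqrt{2d+1}\le12b$ and the shift by $K\sigma$ is common to all agents. For a bulk leaf, the subtraction in round $1$ makes $|\xi_l-\mu|\le K/2+12b$ before the inputs are added. Each round then changes $\xi_l-\mu$ by at most $1$. So until the next subtraction
\[
|\xi_l-\xi_0|\le K/2+24b+d+4\le K .
\]

Since $|\sum_ls_l|\le m$ and $\sigma=-\operatorname{sgn}Z$, the bound $|Z|\le2m$ implies $|Z'|\le2m$. As $b^d>4m$, the digits determine the counter. This completes the induction.

During one period, $\sum_i\xi_i-R$ changes by $K(m\sigma-\sum_ls_l)=K(Z'-Z)$. So it equals $KZ$ at the start of each period, and its absolute value never exceeds $3mK$. By \eqref{eq:inv}, each value is within $2K$ of the mean value. Offsets have size at most $H$. Every trusted error is therefore at most $5K+H=240d$, and following adds at most $1$.
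\end{proof}

\begin{remark}
A bounded amount of digital memory does not change the order in Theorem~\ref{thm:any}. Suppose that each trusted agent also stores and broadcasts a symbol from an alphabet of fixed size $s$, updated from the time, states and symbols that it sees. Count the symbols as part of the states, of $\tau$ and of $Y_l$. The lower-bound proof then holds with $L=4s(4k+1)$ and at most $(7sL)^L$ transcripts.
\end{remark}

\section{Numerical Example}
The following numbers are evaluated from the formulas above, not simulated. Take a dominating star with $m=10^6+1$. Give two leaves the constant inputs $\theta/2$ and $-\theta/2$, and all other agents input $0$. Under ResDAC the difference between these two leaves is multiplied by $1-1/m$ and increased by $\theta$ in each round. It tends to $m\theta$, so the error exceeds $5\times10^5\,\theta$.

Algorithm~1 with $\gamma=1000$ has accuracy $8001\,\theta$. Algorithm~2 has $b=4$ and $d=16$, and its accuracy is $3841\,\theta$. The constants of Algorithm~2 make it useful only on very large stars. Its role is to show that the lower bound of Theorem~\ref{thm:any} has the right order.

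\section{Conclusion}
We determined the optimal order of the tracking error for continuous first-order rules on dominating complete bipartite backbones, and for all first-order rules on dominating stars, against any number of Byzantine agents. On a star, bounded gain forces an error linear in $m$. Larger gains reduce it to order $\sqrt m$, and only discontinuous rules do better. We also showed that, for continuous first-order rules, the connected backbone assumed in \cite{BK} is necessary against a single Byzantine agent. The optimal error on a general backbone remains open. So does the question of whether a single adversary already forces the lower bounds of Theorems~\ref{thm:cont} and~\ref{thm:any}.

\section*{APPENDIX}

\subsection{Proof of Lemma~\ref{lem:lin}}
\begin{proof}
The first two steps form convex combinations at every agent, and the third does so at the leaves. In the third step the absolute values of a hub's coefficients sum to $2\gamma-1$. This proves the bound on the gain.

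Let $a$ be the hub mean minus the leaf mean. Let $p$ be the vector of deviations of the hubs from their mean, and $q$ the corresponding vector for the leaves. Then $|x_i-\bar x|\le|a|+\max\{\|p\|,\|q\|\}$. A step of weight $w$ multiplies $a$, $p$ and $q$ by
\[
1-mw,\qquad 1-nw,\qquad 1-hw,
\]
respectively. The inputs then add at most $\theta$ to each coordinate in absolute value.

Since $m\le2n$, after the three steps of any cycle $|a|$ is at most $\theta$, $2\theta$ and $(4\gamma-1)\theta$, respectively. After the second step, the third step and the next first step, $\|p\|$ is at most $\theta$, $\gamma\theta$ and $(\gamma+1)\theta$.

All three factors for $q$ lie in $[0,1]$, and the third is $1-1/D$. So a cycle takes $\|q\|$ to at most $(1-1/D)\|q\|+3\theta$. At the starts of cycles, the bound $\|q\|\le3D\theta$ is thus preserved once it holds, and it always holds in the limit superior. Within a cycle $\|q\|$ grows by at most $2\theta$ before the third step.

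Since $1\le\gamma\le D$, these bounds give
\[
\limsup_t|x_i-\bar x|\le(4D-1)\theta+(3D+2)\theta\le8D\theta .
\]
If the states start a cycle within $2\theta$ of each other, then $|a|,\|p\|,\|q\|\le2\theta$ at that time and $\|p\|\le3\theta$ after the first step. The same bound then holds at every time.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:settle}}
\begin{proof}
For a base run $E$ and $A\in\mathcal A$, let $\Phi_A(E)$ be the diameter of the set of numbers $R(E')$, where $E'$ ranges over the $A$-runs that merge with $E$. Continue two such runs forever with zero inputs and zero adversarial messages. By \eqref{eq:rule} their good states remain equal. Both have accuracy $\epsilon$, so $\Phi_A(E)\le2m\epsilon$.

Let a base run $E_1$ and an $A$-run $E_2$ both extend $E$ and merge. Any $A$-run that merges with $E$ can be continued with the inputs and adversarial messages of $E_1$, or with those of $E_2$. Both results merge with $E_1$. So the set defining $\Phi_A(E_1)$ contains two translates of the set defining $\Phi_A(E)$, and
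\begin{equation}\label{eq:pot}
\Phi_A(E_1)\ge\Phi_A(E)+|R(E_1)-R(E_2)| .
\end{equation}
Taking $E_2=E_1$ shows that each $\Phi_A$ is nondecreasing under extension.

Choose a base run $E$ for which $\sum_{A\in\mathcal A}\Phi_A(E)$ is within $\eta$ of its supremum, which is finite. By \eqref{eq:pot}, A2 holds for $E$, and hence for every base run extending $E$.

Suppose that none of these runs satisfies A1. Then each has a proper extension that is a base run and ends with an error larger than $k$. Repeating this gives an infinite execution in which some good agent has error larger than $k>\epsilon$ infinitely often. This contradicts the accuracy of the rule.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cons}}
\begin{proof}
Put $\nu=(2k+6L)^m$ and take $P$ from Lemma~\ref{lem:settle} with $\eta=1/\nu$. The case $t=0$ is trivial, so let $1\le t\le L$.

The number $Q(t)$ does not depend on the inputs at time $t-1$. Suppose that two of the continuations in the statement have trusted states within distance $1$ at time $t$. Changing the last inputs of one of them by at most $1$ makes them merge, leaves its $Q(t)$ unchanged, and keeps its inputs in $[-4,4]$. By A2 the two values of $Q(t)$ differ by at most $\eta$.

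By A1 the trusted states lie in a cube of side $2(k+3L)$, which is covered by $\nu$ unit cubes. So the possible values of $Q(t)$ are covered by $\nu$ sets of diameter at most $\eta$. They also form an interval, since $Q(t)$ is a continuous function of the inputs, which range over a cube. This interval has length at most $\nu\eta=1$.
\end{proof}

\end{document}
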